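# A Finite Band Size Achieves the Centralized $\mathcal H_\infty$ Optimum for Spatially-Invariant Systems with Generic Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $\mathcal H_\infty$ design for spatially-invariant plants on $d$-dimensional lattices when the closed loops must have band size $M$. The subsystems may be coupled, and both state feedback and output feedback are treated. Suppose that some finite band size is feasible on the infinite lattice. We prove that, for generic positive definite weights of any fixed band size $b\ge2$, there is a finite $M$ at which the constrained optimal value *equals* the centralized one. The same $M$ serves for the infinite lattice and for finite tori of every size, subject to two restrictions. Output feedback requires nonzero input and output symbols at the wavenumbers $\{0,\pi\}^d$. State feedback requires tori of even side if the state matrix is singular at one of these wavenumbers other than $0$. In output feedback the optimum is attained, and a controller with a banded realization attains it even for stabilizable and detectable plants that have no banded closed loop. Genericity cannot be dropped. The $\mathcal H_2$ norm behaves differently: with a local error objective, the price of band size $M$ has exact order $M^{-2}$ for first-order consensus and $M^{-3/2}$ for vehicular platoons.

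## I. Introduction

We consider the performance that is lost when the controller of a spatially distributed system is required to be local. System Level Synthesis [3] makes such design problems convex by placing the locality constraint on the closed loops. Jensen and Bamieh [1] pose the resulting problem for spatially-invariant plants, with an arbitrary system norm and a closed-loop band size $M$. For the $\mathcal H_2$ norm they observe numerically that the optimal cost falls toward the centralized cost as $M$ grows, and they ask how to quantify this convergence.

The general results available are approximation results. Centralized controllers for spatially-invariant plants have exponentially decaying kernels [2]. For regular LQR problems, truncated gains [5] and localized closed loops [6] are optimal up to an exponentially small error.

Exact optimality of a sparse design has been established in special situations. Lidström and Rantzer [7] and Bergeling, Pates and Rantzer [8] give sparse $\mathcal H_\infty$ optimal controllers for plants with a symmetric Hurwitz state matrix, and for related plants whose performance is decided at one temporal frequency. Conditions for a completely decentralized LQR gain appear in [9]. Conditions under which localized predictive control reproduces the optimal trajectory from a given initial state appear in [10].

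Our main result is that, for the $\mathcal H_\infty$ norm, exact optimality is the generic situation. Fix any finite-range plant that admits a banded closed loop. For an open and dense set of positive definite weights, of full measure, the cost reaches the centralized optimum at a finite $M$ that does not depend on the number of subsystems. The restrictions named in the abstract are stated precisely in Section III. No symmetry of the state matrix, open-loop stability, or decoupling is assumed.

The reason is that the $\mathcal H_\infty$ optimum is decided at the worst spatial wavenumber. A closed loop must be optimal there, but has slack elsewhere. Using a bottleneck to gain sparsity is the idea of [8], and passing from finitely many extremal points to an exact polynomial solution parallels the generic finite convergence of Lasserre's hierarchy [11]. The difficulty is that the usual Riccati formulas are singular at the optimal level. Most of our work goes into showing that closed loops can generically be chosen to depend smoothly on the wavenumber near the worst case.

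Sections II and III give notation and the main theorem. Section IV describes the closed loops near the worst-case wavenumbers, and Section V converts them into a closed loop of finite band size. Section VI contains examples and determines the $\mathcal H_2$ rates for the local error problems of [1]. Section VII treats controller implementation. The longer proofs are in the appendices.

## II. Notation & Preliminaries

### A. Spatially-Invariant Systems

The spatial domain is $\mathcal G=\mathbb Z^d$ or $\mathcal G=\mathbb Z_N^d$. Its set of wavenumbers $\hat{\mathcal G}$ is, respectively, the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ or the grid $\frac{2\pi}{N}\mathbb Z_N^d\subset\mathbb T^d$. A spatially-invariant system with real convolution kernel $\{H_k(s)\}$ has symbol
$$H(s,\theta)=\sum_k H_k(s)e^{-jk\cdot\theta}.$$
It has *band size* $M$ if $H_k=0$ for $|k|_\infty>M$. A system on $\mathbb Z^d$ defines one on each $\mathbb Z_N^d$ by restriction of its symbol.

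We call the points of $\{0,\pi\}^d$ *corners*. Symbols of static operators are real at corners.

Let $\mathcal A$ be the closure, in the $\mathcal H_\infty$ norm, of the stable proper rational matrices with complex coefficients. A *smooth family* is a transfer matrix with a realization that is $C^\infty$ in $\theta$ and has a Hurwitz state matrix. It is a $C^\infty$ map into $\mathcal A$, and all its $\theta$-derivatives are rational in $s$. A matrix $F$ is *antistable* if $-F$ is Hurwitz. We write $|x|_Q^2=x^*Qx$.

### B. Genericity

A property is *generic* if it holds outside a semialgebraic set with empty interior. Such a set has lower dimension, so a generic property holds on an open dense set of full measure. We identify $\theta_i$ with $(\cos\theta_i,\sin\theta_i)$ and use the following standard facts [12].

- Sets defined from polynomial inequalities by quantifiers are semialgebraic.
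- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic map on a semialgebraic manifold is $C^\infty$ outside a closed semialgebraic subset of lower dimension.
- The dimension of the domain of a semialgebraic map is at most that of its image plus the largest dimension of a fiber.

## III. Problem Formulation

The plant is
$$\dot x=Ax+Bu+v,\qquad y=Cx+e, \tag{1}$$
where $A,B,C$ are static convolution operators of finite band size, with $n$ states per site. We consider *state feedback* $u=Kx$ and *output feedback* $u=Ky$.

### A. Closed-Loop Mappings

The closed loop $\Phi$ maps $v$ (state feedback) or $(v,e)$ (output feedback) to $(x,u)$. With
$$P=\begin{bmatrix}sI-A&-B\end{bmatrix},\qquad P'=\begin{bmatrix}sI-A\\-C\end{bmatrix},$$
it satisfies, in the two cases respectively,
$$P\Phi=I,\qquad\text{or}\qquad P\Phi=\begin{bmatrix}I&0\end{bmatrix},\quad \Phi P'=\begin{bmatrix}I\\0\end{bmatrix}. \tag{2}$$

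We call a stable proper rational solution of (2) a *response*. The stabilized closed loops are exactly the strictly proper responses in state feedback, and exactly the responses in output feedback [3], [4]. In the latter case (2) makes the first block row and first block column strictly proper. We use the same terms at a single wavenumber, where coefficients may be complex.

### B. Optimal Controller Design

Fix an integer $b\ge2$. The weights $Q,R,W,V$ are static convolution operators of band size $b$ whose symbols are Hermitian positive definite on $\mathbb T^d$. The cost at wavenumber $\theta$ is
$$c_\theta(\Phi)=\big\|\operatorname{diag}(Q,R)^{1/2}\,\Phi\,\operatorname{diag}(W,V)^{1/2}\big\|_{\mathcal H_\infty}, \tag{3}$$
with all symbols evaluated at $\theta$. In state feedback $V$ is omitted.

**Optimal $\mathcal H_\infty$ design with closed-loop band size $M$:**
$$J_M(\mathcal G)=\inf\Big\{\max_{\theta\in\hat{\mathcal G}}c_\theta(\Phi):\ \Phi\text{ is a stabilized closed loop of band size }M\Big\}. \tag{4}$$

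Let $\gamma^\circ(\theta)$ be the infimum of $c_\theta$ over stabilized closed loops at the single wavenumber $\theta$. The centralized optimal value is [2]
$$\gamma_{\mathcal G}=\max_{\theta\in\hat{\mathcal G}}\gamma^\circ(\theta).$$
Clearly $J_M(\mathcal G)\ge\gamma_{\mathcal G}$.

### C. Main Result

We use two assumptions.

**(A1)** $(A,B)$ is stabilizable at every $\theta\in\mathbb T^d$. In output feedback, $(C,A)$ is also detectable at every $\theta$, and $B(\theta)\ne0$ and $C(\theta)\neq0$ at every corner.

**(A2)** Some stabilized closed loop on $\mathbb Z^d$ has finite band size.

Assumption (A2) says only that (4) is feasible on $\mathbb Z^d$ for some $M$. Given (A1), it holds for all decoupled subsystems. In state feedback it also holds for any $A$ when $B=I$.

The *free weights* are $w=W$ in state feedback, where $Q$ and $R$ are arbitrary and fixed, and $w=(Q,R,W,V)$ in output feedback. They range over an open semialgebraic cone $\mathcal W$ of finite dimension.

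We call $\mathbb Z^d$ and every $\mathbb Z_N^d$ *admissible*, with one exception: in state feedback, if $A(\theta)$ is singular at a corner $\theta\ne0$, we require $N$ to be even.

**Theorem 3.1.** *Assume (A1) and (A2). For generic $w\in\mathcal W$ there is a finite $M$ such that*
$$J_M(\mathcal G)=\gamma_{\mathcal G}\qquad\text{for every admissible }\mathcal G .$$
*In output feedback the infimum in (4) is attained.*

The value $\gamma_{\mathcal G}$ generally changes with $N$. The theorem matches each of these values with one band size.

## IV. Closed Loops Near the Worst-Case Wavenumbers

Let $\gamma_{\max}=\max_{\mathbb T^d}\gamma^\circ$, let $\Theta$ be the set of maximizers, and let $\varrho(\theta)=\operatorname{dist}(\theta,\Theta)$.

**Proposition 4.1.** *Assume (A1). For generic $w\in\mathcal W$, the set $\Theta$ is finite and, for some $c>0$,*
$$\gamma^\circ(\theta)\le\gamma_{\max}-c\,\varrho(\theta)^2\qquad(\theta\in\mathbb T^d). \tag{5}$$
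*Moreover, near each $\theta_0\in\Theta$ there is a smooth family of responses $\Phi(\theta)$ for which one of the following holds.*

*(a) The function $\gamma^\circ$ is smooth near $\theta_0$, and $c_\theta(\Phi(\theta))\le\gamma^\circ(\theta)$.*

*(b) The setting is state feedback, $\theta_0$ is a corner, $A(\theta_0)$ is singular, and $c_\theta(\Phi(\theta))\le\gamma^\circ(\theta)+O(|\theta-\theta_0|^3)$.*

*Proof:* See Appendix B. ∎

## V. Closed Loops of Finite Band Size

A symbol has finite band size when it is a trigonometric polynomial in $\theta$. We need polynomial approximations that are exact at prescribed wavenumbers, with a degree that stays bounded when those wavenumbers cluster.

**Lemma 5.1.** *Let $\Psi:\mathbb T^d\to\mathcal A$ be $C^\infty$, with its values and all its derivatives rational in $s$. Given $k\in\mathbb N$ and $\delta>0$, there is an $m$ with the following property. For every nonempty $\mathcal S\subset\mathbb T^d$ with at most $k$ points, some trigonometric polynomial $\tilde\Psi$, of degree at most $m$ in each variable and with rational coefficients in $\mathcal A$, satisfies*
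$$\|\Psi(\theta)-\tilde\Psi(\theta)\|\le\delta\operatorname{dist}(\theta,\mathcal S)^2\qquad(\theta\in\mathbb T^d).$$

*Proof:* Put $q_i=\prod_{\sigma\in\mathcal S}(e^{j\theta_i}-e^{j\sigma_i})$, so that $|q_i|\le2^k\operatorname{dist}(\theta,\mathcal S)$. The divided difference
$$f\mapsto\frac{f-f|_{\theta_i=\sigma_i}}{e^{j\theta_i}-e^{j\sigma_i}}$$
is bounded from $C^{r+1}$ to $C^r$, uniformly in $\sigma_i$.

Apply Newton's interpolation formula in $e^{j\theta_1}$, using each node twice. Apply it in $e^{j\theta_2}$ to the resulting coefficients, and so on. This gives
$$\Psi=\Psi_0+\sum_{i=1}^d q_i^2\Psi_i .$$
Here $\Psi_0$ has degree less than $2k$ in each variable. Its coefficients are finite linear combinations of values and derivatives of $\Psi$, so they are rational.

The $C^1$ norms of $\Psi_1,\dots,\Psi_d$ are bounded independently of $\mathcal S$. Their Fejér means of some order independent of $\mathcal S$ therefore approximate them with error less than $\delta/(4^kd)$. This strict bound survives a small change that makes the finitely many coefficients rational. Substituting these approximations gives $\tilde\Psi$. ∎

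The next proposition applies to any affine parameterization of the responses. This lets us reuse it in Section VII.

**Proposition 5.2.** *Let the conclusions of Proposition 4.1 hold. Let $\Phi_0,T_1,T_2$ be spatially-invariant systems whose symbols are continuous maps $\mathbb T^d\to\mathcal A$, and let $U_1,U_2$ be static with finite band size. Suppose that, at every $\theta$, every response $\Phi$ satisfies*
$$\Phi=\Phi_0+T_1\Psi T_2\quad\text{for}\quad\Psi=U_1(\Phi-\Phi_0)U_2. \tag{6}$$
*Then there is an $M_0$ such that, for every admissible $\mathcal G$, some $\Psi$ of band size $M_0$ with a real, rational, stable and proper kernel satisfies*
$$c_\theta(\Phi_0+T_1\Psi T_2)\le\gamma_{\mathcal G}\qquad(\theta\in\hat{\mathcal G}).$$

*Proof:* Write $h_\theta(\Psi)=c_\theta(\Phi_0+T_1\Psi T_2)$. This function is continuous in $\theta$ and convex in $\Psi$. It is Lipschitz in $\Psi$ with a constant $\Lambda>0$ independent of $\theta$.

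We may allow complex kernels. Averaging $\Psi(s,\theta)$ with $\overline{\Psi(\bar s,-\theta)}$ makes the kernel real and preserves the bound.

*Step 1: a smooth parameter.* Near each point of $\Theta$, Proposition 4.1 and (6) give a smooth parameter whose cost is at most $\gamma_{\max}-\frac c2\varrho^2$. Near any $\theta_1\notin\Theta$, a rational parameter that is constant in $\theta$ has cost bounded by a number less than $\gamma_{\max}$.

Combine finitely many of these by a smooth partition of unity, using only the first kind near $\Theta$. Convexity gives a $\Psi$ as in Lemma 5.1 and a $c_1>0$ with
$$h_\theta(\Psi(\theta))\le\gamma_{\max}-2c_1\varrho(\theta)^2 .$$
Take $\delta=c_1/\Lambda$. For every finite $\mathcal S\supset\Theta$, the approximation in Lemma 5.1 satisfies
$$h_\theta(\tilde\Psi(\theta))\le\gamma_{\max}-c_1\varrho(\theta)^2,\qquad \tilde\Psi=\Psi\ \text{ on }\mathcal S. \tag{7}$$

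*Step 2: $\hat{\mathcal G}$ meets $\Theta$.* Then $\gamma_{\mathcal G}=\gamma_{\max}$, and $\mathcal S=\Theta$ suffices.

*Step 3: $\hat{\mathcal G}$ misses $\Theta$.* Then $\mathcal G=\mathbb Z_N^d$. Case (b) of Proposition 4.1 does not occur, because admissibility would put that corner on the grid. Hence $\gamma^\circ$ is smooth near its maximizers, and
$$\gamma_{\mathcal G}\ge\gamma_{\max}-c_2/N^2$$
with $c_2>0$ independent of $N$.

Put $\kappa=\sqrt{c_2/c_1}$. Let $\mathcal S$ consist of $\Theta$ and the grid points with $\varrho\le\kappa/N$. Its cardinality is bounded independently of $N$, and so is the degree of $\tilde\Psi$.

At grid points outside $\mathcal S$, (7) bounds the cost by $\gamma_{\max}-c_2/N^2\le\gamma_{\mathcal G}$. For $N$ at least some $N_0$, the grid points in $\mathcal S$ lie where $\Psi$ is the parameter from case (a). There the cost is at most $\gamma^\circ(\theta)\le\gamma_{\mathcal G}$.

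For $N<N_0$, band size $N_0$ is no constraint. In that case choose at each grid point the response of cost at most $\gamma^\circ(\theta)$ given by Lemma A.1. ∎

*Proof of Theorem 3.1:* Let $\Phi_0$ be the closed loop in (A2). Let $\Phi_0^{c}$ and $\Phi_0^{r}$ be its first block column and first block row. Set $U_1=I$, $U_2=I$ and
$$T_1=I-\Phi_0^{c}P,\qquad T_2=I-P'\Phi_0^{r}.$$
In state feedback, take $\Phi_0^c=\Phi_0$ and $T_2=I$.

These systems are stable and proper, with finite band size. By (2), $PT_1=0$ and, in output feedback, $T_2P'=0$. Thus $\Phi_0+T_1\Psi T_2$ is a response for every stable proper rational $\Psi$.

Conversely, a response satisfies $P(\Phi-\Phi_0)=0$ and, in output feedback, $(\Phi-\Phi_0)P'=0$. This gives (6). Proposition 5.2 now yields a response $\Phi$ of cost at most $\gamma_{\mathcal G}$, with a band size $M$ independent of $\mathcal G$. We take $M$ at least as large as the band size of $\Phi_0$. This completes the output feedback case.

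In state feedback, $\Phi$ need not be strictly proper. For $\varepsilon>0$, however,
$$\Phi_\varepsilon=\frac{\Phi+\varepsilon s\,\Phi_0}{1+\varepsilon s} \tag{8}$$
is a strictly proper response of band size $M$. Its cost is at most $\gamma_{\mathcal G}+O(\varepsilon)$, because $s\Phi_0$ is bounded. ∎

## VI. Applications

### A. A Reaction–Diffusion Chain

Consider state feedback for
$$\dot x_k=x_{k-1}-3x_k+x_{k+1}+u_k+v_k,\qquad Q=R=1 .$$
This plant also appears in the preprint version of [8]. Put $\alpha(\theta)=3-2\cos\theta\in[1,5]$. The components of a response satisfy $\Phi^u=(s+\alpha)\Phi^x-1$, so at $s=0$
$$(1+\alpha^2)\big(|\Phi^x|^2+|\Phi^u|^2\big)=1+\big|(1+\alpha^2)\Phi^x-\alpha\big|^2 . \tag{9}$$
Thus $\gamma^\circ(\theta)^2\ge W/(1+\alpha^2)$. The gain $u=-x/\alpha$ of [7] attains this bound. Neither that gain nor its closed loop has finite band size.

*Exact optimality at $M=2$.* For $W=1$ we have $\gamma_{\mathcal G}^2=1/2$ on $\mathbb Z$ and on every ring. Let $f=(3+\cos\theta)/8=(9-\alpha)/16$ and $\Phi^x=2f/(s+2)$. The resulting response has band size 2, and at $s=j\omega$
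$$|\Phi^x|^2+|\Phi^u|^2=\frac{4\big(f^2+(\alpha f-1)^2\big)+\omega^2(2f-1)^2}{4+\omega^2}.$$
Each of $|f|$, $|\alpha f-1|$ and $|2f-1|$ is at most $1/2$, so this expression is at most $1/2$. Using (8) with $\Phi_0^x=1/(s+1)$ gives $J_2(\mathcal G)=\gamma_{\mathcal G}$.

*Genericity is necessary.* For $W=1+\alpha^2$, which has band size 2, we have $\gamma^\circ\equiv1$. The function $\alpha/(1+\alpha^2)$ is at positive distance from the trigonometric polynomials of each fixed degree. By (9), $J_M(\mathbb Z)>1$ for every $M$.

Both $J_M$ and $\gamma_{\mathcal G}$ are continuous in $W$. The band size in Theorem 3.1 must therefore tend to infinity as the weight approaches $1+\alpha^2$.

### B. Comparison with the $\mathcal H_2$ Norm

**Proposition 6.1.** *Consider state feedback on $\mathbb Z^d$ under (A1), with the weighted $\mathcal H_2$ norm per site as objective. Let $K(\theta)$ be the LQR gain. If the optimal value at some finite band size equals the centralized value, then the eigenvalues of $A+BK$ do not depend on $\theta$.*

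*Proof:* By orthogonality, the excess squared norm of a closed loop is its squared weighted $\mathcal H_2$ distance from the LQR closed loop. The latter must therefore have finite band size, and so must $K=\lim_{s\to\infty}s\Phi^u$.

For large real $s$, both $sI-A-BK$ and its inverse are then trigonometric polynomials. Hence $\det(sI-A-BK)$ is a multiple of a single exponential $e^{jk\cdot\theta}$. Since $s^{-n}\det(sI-A-BK)\to1$ uniformly, $k=0$. ∎

In the example above the LQR pole is $-\sqrt{1+\alpha^2}$. For $W=1$, band size 2 is thus optimal in $\mathcal H_\infty$, while no finite band size is optimal in $\mathcal H_2$.

### C. Consensus and Vehicular Platoons

The local error problems of [1] have dynamics $d^r\xi_k/dt^r=u_k+v_k$ and performance output $(\xi_k-\xi_{k-1},\,\mu u_k)$, where $\mu>0$. Consensus corresponds to $r=1$ and platoons to $r=2$.

Let $I_M$ be the optimal squared $\mathcal H_2$ norm per site on $\mathbb Z$ at band size $M$, normalized as impulse response energy. Let $I_\infty$ be the centralized infimum. The platoon computations in [1] suggested roughly exponential convergence. The convergence is in fact algebraic.

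**Proposition 6.2.** *Let $r\in\{1,2\}$, $\beta=1/r$, $L=2M+2$, $a_1=\mu$ and $a_2=\sqrt2\,\mu^{3/2}$. Then*
$$I_M=\frac{2a_r}{L}\sum_{l=0}^{M}\Big(2\sin\frac{(2l+1)\pi}{2L}\Big)^{\beta}, \tag{10}$$
*and, as $M\to\infty$,*
$$I_M-I_\infty\sim\frac{2a_r}{\pi}\,\Gamma(1+\beta)\sin\frac{\pi\beta}{2}\,(1-2^{-\beta})\,\zeta(1+\beta)\,(2M)^{-1-\beta}.$$

*Proof:* The cost depends only on the response to an impulse at site 0. This response may be any stable rational trajectory supported on $|k|\le M$. As in [13], we obtain a finite LQR problem.

Its position weight is the matrix $\operatorname{tridiag}(-1,2,-1)$ of size $L-1$, with eigenvalues $\lambda_i=4\sin^2(i\pi/2L)$. The squared central entry of the $i$th unit eigenvector is $2/L$ for odd $i$ and $0$ for even $i$. The Riccati equation for one mode gives the impulse cost $a_r\lambda_i^{\beta/2}$. Summing over modes proves (10).

Let $f(\theta)=|2\sin(\theta/2)|^\beta$, with Fourier coefficients $\hat f_m$. The same modal cost gives $I_\infty=a_r\hat f_0$. Formula (10) is $a_r$ times the $L$-point midpoint rule for the mean of $f$, so
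$$I_M-I_\infty=2a_r\sum_{m\ge1}(-1)^m\hat f_{mL}.$$
For $m\ge1$, the classical beta integral gives
$$\hat f_m=-\frac{\Gamma(1+\beta)\sin(\pi\beta/2)}{\pi}\cdot\frac{\Gamma(m-\beta/2)}{\Gamma(m+1+\beta/2)} .$$
The last ratio is asymptotic to $m^{-1-\beta}$. The claim follows by dominated convergence and the identity $\sum_{m\ge1}(-1)^{m+1}m^{-1-\beta}=(1-2^{-\beta})\zeta(1+\beta)$. ∎

For consensus the gap is asymptotic to $\pi\mu/(24M^2)$. For $r=1$ and $M=1,2$, formula (10) gives twice the local error entries of [1, Table I].

## VII. Structured Controller Implementation

A *structured realization* of band size $M$ is a state-space realization, with finitely many states per site, whose four matrices have band size $M$ [1]. Every banded closed loop has a controller with such a realization, but the converse fails [4]. For this notion of locality, (A2) can be removed.

**Theorem 7.1.** *Consider output feedback under (A1). For generic $w\in\mathcal W$ there is a finite $M$ such that, on $\mathbb Z^d$ and on every $\mathbb Z_N^d$, the value $\gamma_{\mathcal G}$ is attained by an internally stabilizing controller with a structured realization of band size $M$.*

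*Proof:* The LQR and Kalman gains are continuous in $\theta$. Their Fejér means of high order give gains $K_0,L_0$ of finite band size such that $A_K=A+BK_0$ and $A_L=A-L_0C$ are Hurwitz at every $\theta$. Consider the controller
$$\dot{\hat x}=A\hat x+Bu+L_0(y-C\hat x),\qquad u=K_0\hat x+\Psi\,(y-C\hat x). \tag{11}$$
By the Youla parameterization [14], the responses at each $\theta$ are exactly its closed loops $\Phi_0+T_1\Psi T_2$, with $\Psi$ stable, proper and rational. Here
$$T_1=\begin{bmatrix}(sI-A_K)^{-1}B\\ I+K_0(sI-A_K)^{-1}B\end{bmatrix},\qquad T_2=\begin{bmatrix}C(sI-A_L)^{-1}& I-C(sI-A_L)^{-1}L_0\end{bmatrix}.$$
For $U_1=\begin{bmatrix}-K_0&I\end{bmatrix}$ and $U_2=\begin{bmatrix}L_0\\I\end{bmatrix}$ we have $U_1T_1=I$ and $T_2U_2=I$. Hence (6) holds, and Proposition 5.2 supplies an optimal $\Psi$ of band size $M_0$.

Take a stable realization of the block row formed by the kernel entries of $\Psi$. It yields a realization of $\Psi$ with pointwise state and output matrices, and with input and feedthrough matrices of band size $M_0$.

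Then (11) is a structured realization whose band size is independent of $\mathcal G$. After a change of coordinates, the closed-loop state matrix is block triangular. Its diagonal blocks are $A_K$, $A_L$ and the state matrix of $\Psi$, all of which are Hurwitz. ∎

## VIII. Conclusion

For generic positive definite weights, and under the assumptions of Section III, a finite closed-loop band size gives the centralized $\mathcal H_\infty$ optimal value, independently of network size. In output feedback the optimum is attained by a locally implementable controller. In the $\mathcal H_2$ local error problems of [1], by contrast, the loss decays only as a power of the band size.

The band size depends on the plant and the weights, and we give no explicit bound for it. Section VI-A shows that no bound can be uniform in the weights. Singular weights, the odd tori excluded in Section III, and spatially-varying plants are not covered by the $\mathcal H_\infty$ theorems.

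## Appendix A: A Single Wavenumber

Assume (A1). Let $p$ denote the values of the free weights at $\theta$, a tuple of Hermitian positive definite matrices. We regard $(\theta,p)$ as independent data and write $\gamma^\circ(\theta,p)$.

Put $G=BR^{-1}B^*$ and $H=C^*V^{-1}C$. In output feedback define
$$\mathbf A=\operatorname{diag}(A,A^*),\quad \mathbf Q=\operatorname{diag}(Q,W),\quad \mathbf W=\operatorname{diag}(W,Q),\quad \mathbf G=\operatorname{diag}(G,H),$$
$$\mathbf Y=\operatorname{diag}(Y,Z),\qquad \mathbf J=\begin{bmatrix}0&I\\I&0\end{bmatrix},$$
where $Y,Z$ are Hermitian unknowns. In state feedback keep only the first blocks and set $\mathbf J=0$. For $\gamma>0$ let
$$\operatorname{Ric}(\gamma,\mathbf Y)=\mathbf A\mathbf Y+\mathbf Y\mathbf A^*+\gamma^{-1}(\mathbf Y\mathbf Q\mathbf Y+\mathbf W)-\gamma\mathbf G,\qquad \mathbf F=\mathbf A+\gamma^{-1}\mathbf Y\mathbf Q .$$
The derivative of $\operatorname{Ric}$ in $\mathbf Y$ is $\mathbf D\mapsto\mathbf F\mathbf D+\mathbf D\mathbf F^*$, and $\partial_\gamma\operatorname{Ric}\prec0$.

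A pair $(\gamma,\mathbf Y)$ is *feasible* if $\operatorname{Ric}\preceq0$ and $\mathbf Y+\mathbf J\succeq0$. It is a *solution* if $\operatorname{Ric}=0$. We use two published results, both valid for complex data.

**(F1)** [15], [16]. A stabilizing controller with cost less than $\gamma$ exists if and only if some $\mathbf Y$ satisfies $\operatorname{Ric}(\gamma,\mathbf Y)\prec0$ and $\mathbf Y+\mathbf J\succ0$. The controller can then be taken of order at most $n$.

**(F2)** [17, Thm. 9.1.1], applied to each block. For fixed $\gamma$, if $\operatorname{Ric}\preceq0$ is solvable, then $\operatorname{Ric}=0$ has a *maximal solution* that dominates every solution of the inequality. Its matrix $\mathbf F$ has spectrum in the closed right half plane.

The maximal solution is unique, so it is real when the data are real.

**Lemma A.1.** *The value $\gamma^\circ(\theta,p)$ is the least feasible $\gamma$. It is positive, continuous and semialgebraic. Some response of McMillan degree at most $2n$ has cost at most $\gamma^\circ(\theta,p)$.*

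*Proof:* The map $\operatorname{Ric}$ is jointly matrix convex, and strictly feasible pairs exist by (A1) and (F1). Such pairs are therefore dense in the feasible set. The identity
$$\operatorname{Ric}=\gamma^{-1}(\mathbf Y\mathbf Q+\gamma\mathbf A)\mathbf Q^{-1}(\mathbf Y\mathbf Q+\gamma\mathbf A)^*+\gamma^{-1}\mathbf W-\gamma(\mathbf G+\mathbf A\mathbf Q^{-1}\mathbf A^*)$$
bounds feasible $\gamma$ away from zero, and bounds $\mathbf Y$ when $\gamma$ is bounded. Both bounds are locally uniform in the data. This gives attainment and lower semicontinuity. Strict feasibility gives upper semicontinuity, and the feasible set is semialgebraic.

By (F1), there is a minimizing sequence of closed loops of degree at most $2n$. It is bounded in $\mathcal H_\infty$ because the weights are positive definite. A subsequence converges locally uniformly in the open right half plane. The limit solves (2) and has cost at most $\gamma^\circ$.

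The Hankel matrix of its Taylor coefficients at $s=1$ has rank at most $2n$, so the limit is rational of degree at most $2n$. Being bounded on the half plane, it is stable and proper. ∎

Let $\mathbf Y^\circ$ be the maximal solution at $\gamma^\circ$. We call $(\gamma^\circ,\mathbf Y^\circ)$ the *optimal pair*. It is feasible and semialgebraic in the data.

**Lemma A.2.** *Let $(\gamma_0,\mathbf Y_0)$ be a solution at $(\theta_0,p_0)$, not necessarily feasible, with matrix $\mathbf F_0$. Suppose one of the following holds.*

*(i) $\mathbf F_0^*\xi=j\omega\xi$ with $\xi\ne0$ and $\omega$ real. Put $\Xi=\xi\xi^*$ and $\Omega=0$.*

*(ii) $\mathbf F_0$ is antistable and $(\mathbf Y_0+\mathbf J)\zeta=0$ with $\zeta\ne0$. Put $\Omega=\zeta\zeta^*$, and let $\Xi$ solve $\mathbf F_0^*\Xi+\Xi\mathbf F_0=\Omega$.*

*Then near $(\theta_0,p_0)$ there is a smooth function $\ell\le\gamma^\circ$ with $\ell(\theta_0,p_0)=\gamma_0$. At that point $\partial_p\ell$ is a positive multiple of $\operatorname{tr}(\Xi\,\partial_p\operatorname{Ric})$. The optimal pair always satisfies (i) or (ii).*

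*Proof:* In both cases $\Xi\succeq0$, $\Xi\ne0$ and $\mathbf F_0^*\Xi+\Xi\mathbf F_0=\Omega$. Keep $\mathbf F_0,\Xi,\Omega$ fixed. For arbitrary data put $\mathbf U=\mathbf F_0-\mathbf A$ and
$$\psi(\gamma,\theta,p)=\operatorname{tr}\Xi\big[\gamma^{-1}\mathbf W-\gamma(\mathbf G+\mathbf U\mathbf Q^{-1}\mathbf U^*)\big]-\operatorname{tr}\Omega\mathbf J .$$
Expansion gives
$$\operatorname{tr}\Xi\operatorname{Ric}(\gamma,\mathbf Y)=\psi+\operatorname{tr}\Omega(\mathbf Y+\mathbf J)+\gamma^{-1}\operatorname{tr}\Xi(\mathbf Y\mathbf Q-\gamma\mathbf U)\mathbf Q^{-1}(\mathbf Y\mathbf Q-\gamma\mathbf U)^* .$$
Every feasible pair therefore has $\psi\le0$.

At $(\gamma_0,\mathbf Y_0)$ the middle term is zero, and the last term vanishes to second order at the data $(\theta_0,p_0)$. So $\psi=0$ and $\partial_p\psi=\operatorname{tr}(\Xi\,\partial_p\operatorname{Ric})$ there. Since $\partial_\gamma\psi<0$ everywhere, the root $\ell$ of $\psi=0$ has the stated properties.

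If the optimal pair satisfied neither condition, then $\mathbf F$ would be antistable and $\mathbf Y^\circ+\mathbf J\succ0$. The implicit function theorem would give a feasible solution with smaller $\gamma$, a contradiction. ∎

For a feasible solution in output feedback we have $Y\succ0$. Put
$$X=Y^{-1},\qquad E=Z-X\succeq0,\qquad \hat A=A+\gamma^{-1}WX .$$
Then $\ker(\mathbf Y+\mathbf J)=\{(-Xx,x):x\in\ker E\}$. Writing $\mathbf F=\operatorname{diag}(F_1,F_2)$, the Riccati equations give
$$F_1^*X=-X(\hat A-\gamma GX),\qquad F_2^*=\hat A+\gamma^{-1}WE, \tag{12}$$
$$\hat A^*E+E\hat A+\gamma^{-1}EWE-\gamma H+\gamma XGX=0. \tag{13}$$

**Lemma A.3.** *For a feasible solution in output feedback, $\ker E\cap\ker C=\ker E\cap\ker GX$. If $\mathbf F$ is antistable and $\ker E\ne0$, this is a proper subspace of $\ker E$.*

*Proof:* On $\ker E$, (13) gives $x^*Hx=x^*XGXx$. This proves the first claim.

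If $C$ vanished on $\ker E$, then (13) would make $\ker E$ invariant under $\hat A$. An eigenvector $x\in\ker E$ with eigenvalue $\lambda$ would satisfy $F_2^*x=\lambda x$ and $F_1^*Xx=-\lambda Xx$, by (12). This contradicts antistability. ∎

The next lemma uses the descriptor form of the central controller [18].

**Lemma A.4.** *Let $(g(\theta),\mathbf Y(\theta))$ be feasible solutions for the data $(\theta,w(\theta))$, smooth near $\theta_0$, with $\mathbf Y+\mathbf J$ of constant rank. In output feedback assume also that $\ker E\cap\ker C=0$. Then near $\theta_0$ there is a smooth family of responses with cost at most $g(\theta)$.*

*Proof:* Write $\gamma=g(\theta)$ and $|z|^2=|x|_Q^2+|u|_R^2$.

In state feedback use the system
$$Y\dot q=(AY-\gamma G)q+v,\qquad x=Yq,\qquad u=-\gamma R^{-1}B^*q .$$
Its trajectories satisfy the state equation in (1). The Riccati equation shows that $G$ is positive definite on $\ker Y$, and it gives
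$$\tfrac{d}{dt}|q|_Y^2+\gamma^{-1}|z|^2-\gamma|v|^2_{W^{-1}}=-\gamma\,|v-\gamma^{-1}Wq|^2_{W^{-1}} .$$

In output feedback connect (1) to
$$E\dot{\hat x}=E(\hat A\hat x+Bu)+\gamma C^*V^{-1}(y-C\hat x),\qquad u=-\gamma R^{-1}B^*X\hat x .$$
By assumption $H$ is positive definite on $\ker E$. With $\tilde x=x-\hat x$, equations (12) and (13) give
$$\begin{aligned}\tfrac{d}{dt}\big(|x|_X^2+|\tilde x|_E^2\big)&+\gamma^{-1}|z|^2-\gamma|v|_{W^{-1}}^2-\gamma|e|_{V^{-1}}^2\\&=-\gamma\,|v-\gamma^{-1}W(Xx+E\tilde x)|^2_{W^{-1}}-\gamma\,|e+C\tilde x|^2_{V^{-1}} .\end{aligned}$$

In each case the algebraic equations determine the component of $q$ in $\ker Y$, or of $\hat x$ in $\ker E$. The rank is constant, so eliminating this component gives an ordinary realization that is smooth in $\theta$.

Consider an unforced solution proportional to $e^{st}$ with $\operatorname{Re}s\ge0$. In each identity the left side is nonnegative and the right side nonpositive. In state feedback this forces $q=0$. In output feedback it forces $x=0$, $E\tilde x=0$ and $C\tilde x=0$, hence $\tilde x=0$. The realization is therefore Hurwitz.

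Applying the identities to sinusoidal solutions bounds the cost by $\gamma$. The constraint on $P\Phi$ in (2) is the state equation. The constraint on $\Phi P'$ holds because inputs that produce $y=0$ admit the solution $\hat x=0$, $u=0$. ∎

## Appendix B: Proof of Proposition 4.1

Let $\mathbb 1$ be the direction in the space of tuples $p$ that adds $I$ to $W$ and, in output feedback, also to $V$. If $m$ bounds the norms of these matrices, (3) gives, for small $t\ge0$,
$$\gamma^\circ(\theta,p-t\mathbb 1)\le(1-t/m)^{1/2}\,\gamma^\circ(\theta,p). \tag{14}$$

For a non-corner $\theta_0$, define
$$\varphi_k(\theta)=\cos(k\cdot\theta)-\cos(k\cdot\theta_0),\qquad k\in\{0,1\}^d .$$
The only common zeros of these functions are $\pm\theta_0$, and their gradients there span $\mathbb R^d$. To check both claims, choose $i$ with $\sin\theta_{0,i}\neq0$, and use the coordinate vectors $k=e_l$ and the sums $k=e_i+e_l$, $l\ne i$.

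### A. Quadratic Growth

The weights for which $\Theta$ has the form $\{\theta_0,-\theta_0\}$ and (5) holds form a semialgebraic set, since distances may be taken to be chordal. It suffices to show that this set is dense.

Given $w$, choose a maximizer $\theta_0$. Then $-\theta_0$ is also a maximizer, by conjugation. Put $\varphi=\sum_k\varphi_k^2$ if $\theta_0$ is not a corner, and $\varphi=\sum_i(1-\cos(\theta_i-\theta_{0,i}))$ if it is.

The function $\varphi$ is even and has band size at most $2\le b$. It is comparable to the squared distance from $\{\pm\theta_0\}$. By (14), $w-\varepsilon\varphi\mathbb 1$ has the required property for all small $\varepsilon>0$.

### B. Maximizers That Are Not Corners

By Lemma A.1 we can select, semialgebraically in $(\theta,p)$, a Hurwitz realization with $2n$ states of a response of cost at most $\gamma^\circ$. Let $\nu$ be the real dimension of the space of Hermitian tuples $p$. The selection and $\gamma^\circ$ are smooth outside a closed semialgebraic set $\Sigma$ of dimension less than $d+\nu$.

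Conclusion (a) holds at any maximizer with $(\theta_0,w(\theta_0))\notin\Sigma$. We show that this is generically true of every non-corner maximizer. The argument is a semialgebraic analogue of R. Jensen's lemma on semiconvex functions [19, Lem. A.3].

Fix $(\theta_0,p_0)\in\Sigma$ with $\theta_0$ not a corner. Take $\ell$ from Lemma A.2 at the optimal pair. If $w(\theta_0)=p_0$ and $\theta_0$ is a maximizer for $w$, then $\theta_0$ is also a local maximizer of $\ell(\theta,w(\theta))$. Thus
$$w(\theta_0)=p_0,\qquad \nabla_\theta\big[\ell(\theta,w(\theta))\big]_{\theta=\theta_0}=0. \tag{15}$$

The first condition consists of $\nu$ independent affine equations in $w$. Indeed, if $\sin\theta_{0,i}\ne0$, symbols $S_1+jS_2\sin\theta_i$, with $S_1$ real symmetric and $S_2$ real skew-symmetric, take every Hermitian value at $\theta_0$.

Given the first condition, the second is also affine. Adding $\varphi_k\mathbb 1$ to $w$ preserves the first condition. It changes the gradient by $\nabla\varphi_k(\theta_0)$ times the derivative of $\ell$ in the direction $\mathbb 1$, and this derivative is positive by (14). Hence (15) defines an affine subspace of codimension $\nu+d$.

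As $(\theta_0,p_0)$ ranges over the non-corner part of $\Sigma$, the exceptional weights therefore form a semialgebraic set of dimension at most
$$\dim\Sigma+\dim\mathcal W-\nu-d<\dim\mathcal W .$$

### C. Corner Maximizers Are Generically Simple

The preceding count fails at corners, where the data are real and $\gamma^\circ$ is even. Call the optimal pair *simple* if one of the following holds.

**(S1)** $\mathbf F$ is antistable and $\dim\ker(\mathbf Y^\circ+\mathbf J)=1$.

**(S2)** Zero is an algebraically simple eigenvalue of $\mathbf F$, and the other eigenvalues have positive real part. Moreover, $\ker(\mathbf Y^\circ+\mathbf J)\subset\operatorname{span}\xi$, where $\xi$ spans $\ker\mathbf F^*$.

Fix a corner $\theta_0$. The weights for which $\theta_0$ is a maximizer with a non-simple optimal pair form a semialgebraic set. Suppose that it contains a nonempty open set $\mathcal O$. We derive a contradiction.

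The values $p=w(\theta_0)$, $w\in\mathcal O$, fill an open set of real tuples. Choose $w\in\mathcal O$ so that the optimal pair $(\gamma,\mathbf Y)$ is differentiable at $p$ as a function of real tuples.

In output feedback we also require that, for all real $\xi$ and all $\gamma'>0$,
$$W\xi=\gamma'^2(G+AQ^{-1}A^T)\xi,\quad A^T\xi\ne0\quad\Longrightarrow\quad CQ^{-1}A^T\xi\ne0 . \tag{16}$$
We require the dual condition as well. Duality is the substitution
$$(A,B,C,Q,R,W,V)\mapsto(A^*,C^*,B^*,W,V,Q,R),$$
which exchanges the two blocks of $\operatorname{Ric}$.

These requirements are generic. If $A=0$, (16) is vacuous. Otherwise $CQ^{-1}A^T\neq0$ for generic $Q$, because $C\ne0$. The pairs $(\gamma',\xi)$, with $\xi$ a unit vector in $\ker CQ^{-1}A^T$, then form a set of dimension at most $n-1$. Each pair imposes $n$ independent linear conditions on $W$. The dual argument uses $B\ne0$.

**Case 1: $\mathbf F$ has an imaginary eigenvalue.** By duality assume $F_1^*\xi=j\omega\xi$, where $F_1$ is the first block. In output feedback we identify $\xi$ with $(\xi,0)$.

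Add $jS\sin\theta_1$ to $W$, where $S$ is small, real and skew-symmetric. This preserves $p$ and membership in $\mathcal O$. So (15) holds before and after the change, with $\ell$ from Lemma A.2(i). It follows that $\xi^*S\xi=0$ for all such $S$. Hence $\xi$ can be taken real, and then $\omega=0$.

Put $x=Y\xi$. From $F_1^T\xi=0$ and the Riccati equation,
$$x=-\gamma Q^{-1}A^T\xi,\qquad W\xi=\gamma^2(G+AQ^{-1}A^T)\xi .$$
In output feedback $x\neq0$, so (16) gives $Cx\ne0$.

Let $\Pi_a$ denote the orthogonal projection onto $a^\perp$. In state feedback replace $W$ by $W-\varepsilon\Pi_\xi$. In output feedback replace $Q$ by $Q-\varepsilon\Pi_x$ and $V$ by $V-\varepsilon I$. For small $\varepsilon>0$ the weights remain in $\mathcal O$.

For the new data we still have $\mathbf F^T\xi=0$, and
$$\operatorname{Ric}(\gamma,\mathbf Y)=-\Delta,\qquad\Delta\succeq0,\qquad\ker\Delta=\operatorname{span}\xi .$$
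In output feedback, the blocks of $\Delta$ are $\varepsilon\gamma^{-1}Y\Pi_xY$ and $\varepsilon\gamma^{-1}\Pi_x+\gamma(H_{\rm new}-H)$. The second is positive definite because $Cx\ne0$.

Let $\mathbf Y+\mathbf D$ be the maximal solution for the new data at the same $\gamma$. Then $\mathbf D\succeq0$, and its matrix is $\mathbf F'=\mathbf F+\gamma^{-1}\mathbf D\mathbf Q$. Subtraction gives
$$\mathbf F\mathbf D+\mathbf D\mathbf F^T+\gamma^{-1}\mathbf D\mathbf Q\mathbf D=\Delta,\qquad \mathbf F'\mathbf D+\mathbf D\mathbf F'^T=\Delta+\gamma^{-1}\mathbf D\mathbf Q\mathbf D .$$

The first identity gives $\mathbf D\xi=0$ and $\ker\mathbf D\subset\ker\Delta$. So $\ker\mathbf D=\operatorname{span}\xi$ and $\mathbf F'^T\xi=0$. The subspace $\xi^\perp$ is therefore invariant under $\mathbf F'$. By the second identity and Lyapunov's theorem, $\mathbf F'$ is antistable on it. Also
$$\ker(\mathbf Y+\mathbf D+\mathbf J)\subset\ker\mathbf D=\operatorname{span}\xi .$$

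The new pair is feasible, so by Lemma A.2(i) it is the optimal pair. It satisfies (S2), contradicting the definition of $\mathcal O$.

**Case 2: $\mathbf F$ is antistable.** Let $k=\dim\ker(\mathbf Y+\mathbf J)$, which is at least 1 by Lemma A.2. For a real symmetric $\Omega$ with range in this kernel, solve $\mathbf F^T\Xi+\Xi\mathbf F=\Omega$. Define the linear functional $\mathcal L_\Omega=\operatorname{tr}(\Xi\,\partial_p\operatorname{Ric})$ on real variations of $p$.

For a kernel vector $\zeta$, the function $\zeta^T(\mathbf Y^\circ+\mathbf J)\zeta$ is nonnegative and vanishes at $p$. Its derivative is therefore zero, and so $\operatorname{tr}(\Omega\,d\mathbf Y^\circ)=0$. Differentiating $\operatorname{Ric}=0$ and pairing with $\Xi$ gives
$$\mathcal L_\Omega=-\operatorname{tr}(\Xi\,\partial_\gamma\operatorname{Ric})\,d\gamma^\circ .$$
Thus the map $\Omega\mapsto\mathcal L_\Omega$ has rank at most one. Its domain has dimension $k(k+1)/2$. We show that its rank is at least $k$.

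In state feedback, $\mathcal L_\Omega(dW)=\gamma^{-1}\operatorname{tr}(\Xi\,dW)$, so the map is injective.

In output feedback, the diagonal blocks of $\Omega$ are $XSX$ and $S$, where $S$ is symmetric with range in $\ker E$ and determines $\Omega$. Let $\Xi_1,\Xi_2$ be the diagonal blocks of $\Xi$. If $\mathcal L_\Omega=0$, variations of $Q$ and of $W$ give
$$\Xi_1=-X\Xi_2X=-Z\Xi_2Z .$$
Diagonalizing $Z\succeq X\succ0$ by a common congruence shows that $E\Xi_2=0$. By (12), the two diagonal Lyapunov equations become
$$S=\hat A\Xi_2+\Xi_2\hat A^T,\qquad S=(\hat A-\gamma GX)\Xi_2+\Xi_2(\hat A-\gamma GX)^T .$$

Hence $X^{1/2}GX^{1/2}\succeq0$ anticommutes with $X^{1/2}\Xi_2X^{1/2}$, which forces $GX\Xi_2=0$. By Lemma A.3, the range of $\Xi_2$ lies in a fixed subspace of dimension at most $k-1$. Since $\Xi_2$ determines $S$, the null space of $\Omega\mapsto\mathcal L_\Omega$ has dimension at most $k(k-1)/2$. The rank is therefore at least $k$.

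In both settings $k=1$. So (S1) holds, again a contradiction.

### D. Smooth Families at a Simple Corner

Fix the weights, and suppose that the optimal pair at the corner $\theta_0$ is simple.

*Under (S1).* The implicit function theorem gives smooth solutions $\mathbf Y(\theta,\gamma)$ near the optimal pair. With $\zeta$ and $\Xi$ as in Lemma A.2(ii),
$$\zeta^*(\partial_\gamma\mathbf Y)\zeta=-\operatorname{tr}(\Xi\,\partial_\gamma\operatorname{Ric})>0 .$$
The least eigenvalue of $\mathbf Y+\mathbf J$ is simple, so it vanishes along a smooth graph $\gamma=g(\theta)$. These solutions are feasible and satisfy Lemma A.2(ii). Hence $g=\gamma^\circ$, and Lemmas A.3 and A.4 give conclusion (a).

*Under (S2).* Choose $\eta$ with $\mathbf F\eta=0$ and $\xi^*\eta=1$. Let $\lambda$ be the eigenvalue of $\mathbf F$ near zero. We claim that the equations
$$\operatorname{Ric}(\gamma,\mathbf Y)=0,\qquad\operatorname{Re}\lambda=t \tag{17}$$
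have an invertible Jacobian in $(\gamma,\mathbf Y)$.

Pairing the linearized first equation with $\xi\xi^*$ gives $d\gamma=0$. Then $d\mathbf Y$ lies in the kernel of the Lyapunov operator, which is spanned by $\eta\eta^*$. In that direction $d\lambda=\gamma^{-1}\eta^*\mathbf Q\eta>0$. This proves the claim.

Thus (17) has a smooth, locally unique solution $(g(\theta,t),\mathbf Y(\theta,t))$. At $(\theta_0,0)$ we have $\partial_tg=0$, and $\partial_t\mathbf Y$ is a positive multiple of $\eta\eta^*$. By Lemma A.2(i),
$$g(\theta,0)\le\gamma^\circ(\theta). \tag{18}$$

If $\mathbf Y^\circ+\mathbf J\succ0$, the solutions with $t=0$ are feasible. Equality then holds in (18), and Lemma A.4 gives conclusion (a). This is always the case in output feedback, where $\xi$ lies in one block and so $(\mathbf Y^\circ+\mathbf J)\xi\ne0$.

It remains to treat state feedback with $\ker Y^\circ=\operatorname{span}\xi$. Here $A^*\xi=\mathbf F^*\xi=0$, so $A(\theta_0)$ is singular. The least eigenvalue of $Y(\theta,t)$ is simple and has positive $t$-derivative at $(\theta_0,0)$. It therefore vanishes along a smooth graph $t=\tau(\theta)$ with $\tau(\theta_0)=0$.

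Reflection of $\theta$ about the corner conjugates the data. By local uniqueness $\tau$ is even about $\theta_0$, so $\tau=O(|\theta-\theta_0|^2)$. Since $\partial_tg(\theta_0,0)=0$, (18) gives
$$g(\theta,\tau(\theta))=g(\theta,0)+O(|\theta-\theta_0|^3)\le\gamma^\circ(\theta)+O(|\theta-\theta_0|^3).$$
Along this graph $Y\succeq0$ has constant rank, and Lemma A.4 gives conclusion (b).

Intersecting the generic sets from parts A and B with those from part C, one for each of the $2^d$ corners, completes the proof. ∎
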